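# Sharp Stepsize Thresholds and a Forbidden Window for GIANT-ADMM with Small Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** GIANT-ADMM is a distributed Newton method known to converge on smooth, strongly convex costs when its stepsize $\delta$ and its timescale gain $\gamma$ are small enough. We determine, apart from the boundary values, which stepsizes are admissible as $\gamma\to0$. Semi-global linear convergence holds for all costs with condition number at most $\kappa$ if
$$\sqrt\kappa+1/\sqrt\kappa<2+2\big(\sqrt\delta+1/\sqrt\delta\big).$$
Under the reverse strict inequality, we construct costs in dimension six for which the iterates are trapped near a limit cycle, on every connected graph and for every sufficiently small gain. Thus, for $\kappa>17+12\sqrt2$, small and large stepsizes are safe, while a window from about $4/\kappa$ to about $\kappa/4$ is not. We also find the different sharp threshold for global convergence. For Jacobi-ADMM, we locate the worst-case threshold over all network sizes and dimensions within a factor of two.

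**Keywords:** distributed optimization, Newton method, ADMM, singular perturbations, limit cycles

## 1 Introduction

Second-order methods for consensus optimization are attractive when they exploit curvature without transmitting Hessians. In GIANT [14], each worker applies its own inverse Hessian to the average gradient. Network-GIANT [10] carries this idea to peer-to-peer networks by gradient tracking. Carnevale, Bastianello, Notarstefano, and Carli [4] instead estimate the averages with the ADMM protocol of [1, 3], obtaining GIANT-ADMM and its diagonal variant Jacobi-ADMM.

These two algorithms have a gain $\gamma$, which slows the optimization relative to the consensus, and a stepsize $\delta$, which weighs the Newton direction against the consensus direction. In [4], semi-global linear convergence is proved when both lie below unspecified bounds, with $\delta<1$. The simulations there use the natural Newton value $\delta=1$. Since the Newton direction is multiplied by $\gamma\delta$, one may hope that a small gain alone suffices. One may also hope that the convergence is global.

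The closest results leave both questions open. For Network-GIANT, Das, Schenato, and Dey [6] prove global convergence under a sufficient stepsize bound of order $\kappa^{-7/2}$. The explicit gain bounds of [5] presuppose a convergent reduced system. The exact worst-case rates of [13] concern first-order gradient tracking.

In this paper we answer both questions for GIANT-ADMM by closed-form thresholds with matching counterexamples. The thresholds do not depend on the graph or on the ADMM parameters. For ill-conditioned costs, the admissible stepsizes form two disjoint intervals, and $\delta=1$ belongs to neither. This failure is invisible both to quadratic examples and to linearization at the optimum.

Our sufficient conditions combine the singular perturbation framework of [3, 4] with a Lyapunov function of Lur'e–Popov type [8]. Cycles were used to disprove convergence of the heavy-ball method in [9], and we borrow from [7] the idea of seeking rotationally symmetric ones. Counterexamples by smooth convex interpolation, including one for the centralized Newton flow, appear in [2]. Here we must also match the Hessians to the cycle and design third derivatives that synchronize the agents along it.

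Section 2 fixes the setting and Section 3 states the results. Section 4 proves the sufficient conditions, while Section 5 constructs the counterexamples.

**Notation.** We identify $\mathbb C^k$ with $\mathbb R^{2k}$, with inner product $\langle p,q\rangle=\operatorname{Re}(p^*q)$ and imaginary unit $i$. The symbols $\otimes$, $\oplus$, and $\operatorname{col}$ denote Kronecker product, direct sum, and stacking. The diagonal part of $A$ is $\operatorname{diag}\{A\}$, and $1_N$ is the vector of $N$ ones. The letter $C$ denotes positive constants independent of $\gamma$ and $t$.

## 2 Problem Setup

A network of $N\ge2$ agents seeks the minimizer $x^\star$ of $\sum_{j=1}^Nf_j(x)$ over $\mathbb R^n$. Agent $j$ knows $f_j$ and has neighbor set $\mathcal N_j$ and degree $d_j$. The following assumptions hold throughout, including in all counterexamples.

**Assumption 1** (Graph). The communication graph is undirected and connected.

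**Assumption 2** (Cost functions). Each $f_j$ is $\mathcal C^3$ and satisfies $cI\preceq\nabla^2f_j\preceq LI$ everywhere, with $0<c\le L$.

We set
$$\kappa:=L/c,\qquad \sigma:=\sqrt\kappa+1/\sqrt\kappa,\qquad \Delta:=\sqrt\kappa-1/\sqrt\kappa,$$
so that $\sigma^2-\Delta^2=4$.

## 3 Stepsize Thresholds of GIANT-ADMM and Jacobi-ADMM

Given $\gamma,\delta,\rho>0$ and $\alpha\in(0,1)$, the algorithms of [4] are
$$
\begin{aligned}
\begin{bmatrix}y_j^t\\ s_j^t\end{bmatrix}&=\frac1{1+\rho d_j}\Big(\begin{bmatrix}x_j^t\\ \nabla f_j(x_j^t)\end{bmatrix}+\sum_{k\in\mathcal N_j}z_{jk}^t\Big),\\
x_j^{t+1}&=x_j^t+\gamma(y_j^t-x_j^t)-\gamma\delta\,\mathcal H_j(x_j^t)^{-1}s_j^t,\\
z_{jk}^{t+1}&=(1-\alpha)z_{jk}^t+\alpha\Big(-z_{kj}^t+2\rho\begin{bmatrix}y_k^t\\ s_k^t\end{bmatrix}\Big),\qquad k\in\mathcal N_j.
\end{aligned}\tag{1}
$$
GIANT-ADMM uses $\mathcal H_j=\nabla^2f_j$, and Jacobi-ADMM uses $\mathcal H_j=\operatorname{diag}\{\nabla^2f_j\}$. We write $x^t,y^t,s^t,z^t$ for the stacked variables.

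Fix the costs, the graph, and $\delta,\rho,\alpha$. We call (1) *semi-globally convergent* if, for every bounded set of initial conditions $(x^0,z^0)$, there are $\bar\gamma,c_1,c_2>0$ such that the trajectories from that set satisfy
$$\|x_j^t-x^\star\|\le c_1\exp(-c_2\gamma t)\qquad\text{for all }j,\ t,\text{ and }\gamma\in(0,\bar\gamma).$$
We call it *globally convergent* if $\bar\gamma$ can be chosen independently of the set.

**Theorem 1.** *Consider GIANT-ADMM.*

*(i) If $\sigma<2+2(\sqrt\delta+1/\sqrt\delta)$, it is semi-globally convergent for all costs, graphs, $\rho$, and $\alpha$.*

*(ii) If $\sigma>2+2(\sqrt\delta+1/\sqrt\delta)$, then for all $N\ge2$ and $n\ge6$ there are $\mathcal C^\infty$ costs, a nonempty open set $\mathcal O\subset\mathbb R^{Nn}$, and $r>0$ with the following property. For every graph, $\rho$, $\alpha$, and bounded set $\mathcal Z$, there is $\bar\gamma>0$ such that*
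$$\|x_j^t-x^\star\|\ge r\qquad\text{for all }j\text{ and }t$$
*whenever $\gamma\in(0,\bar\gamma)$, $x^0\in\mathcal O$, and $z^0\in\mathcal Z$.*

**Theorem 2.** *(i) If $\delta\sigma(\Delta-2)<4$, then GIANT-ADMM and Jacobi-ADMM are globally convergent for all costs, graphs, $\rho$, and $\alpha$. The bound $\bar\gamma$ depends on the costs only through $c$, $L$, and $n$.*

*(ii) If $\delta\sigma(\Delta-2)>4$, then for every graph, $\rho$, $\alpha$, and $n\ge4$ there are fixed $\mathcal C^\infty$ costs and a sequence of gains tending to zero, for each of which GIANT-ADMM has a trajectory with $x^t$ periodic and nonconstant.*

**Theorem 3.** *If $\delta(\sigma^2-8)>8$, then for every sufficiently large $N$ there are a dimension $n$ and quadratic costs with the following property. For every graph, $\rho$, $\alpha$, and sufficiently small $\gamma$, the iterates $x^t$ of Jacobi-ADMM are unbounded for almost every initial condition.*

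For $\kappa>17+12\sqrt2\approx33.97$, let $\delta_{\rm g}:=4/(\sigma(\Delta-2))$, and let $\delta_-<1$ solve $\sqrt\delta+1/\sqrt\delta=\sigma/2-1$. Both are asymptotic to $4/\kappa$. The worst-case behavior of GIANT-ADMM with small gain is as follows.

| Stepsize | Behavior | Range for $\kappa=100$ (rounded) |
|---|---|---|
| $\delta<\delta_{\rm g}$ | global convergence | $(0,\ 0.050)$ |
| $\delta_{\rm g}<\delta<\delta_-$ | semi-global convergence only | $(0.050,\ 0.070)$ |
| $\delta_-<\delta<1/\delta_-$ | trapping near a limit cycle | $(0.070,\ 14.3)$ |
| $\delta>1/\delta_-$ | semi-global convergence only | $(14.3,\ \infty)$ |

For $\kappa<17+12\sqrt2$, every stepsize gives semi-global convergence. For either algorithm, all stepsizes guarantee global convergence exactly when $\kappa\le3+2\sqrt2$. Beyond this value, Jacobi-ADMM has no safe range of large stepsizes, and the threshold in Theorem 3 exceeds $\delta_{\rm g}$ by the factor $2\sigma/(\Delta+2)<2$.

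## 4 Convergence Analysis

Multiplying the costs and the gradient components of $z^0$ by a positive constant leaves $x^t$ unchanged. We therefore assume from now on that $cL=1$, so that $\sigma=L+c$ and $\Delta=L-c$. Let $\mathcal K$ and $\mathcal K^\circ$ denote the symmetric matrices with spectrum in $[c,L]$ and $(c,L)$, respectively. Both sets are closed under inversion.

### 4.1 The Algorithms as Singularly Perturbed Systems

Let $F(x):=\sum_jf_j(x_j)$, $G:=\nabla F$, $J:=\frac1N1_N1_N^\top\otimes I_n$, and
$$\tilde x:=x-1_N\otimes x^\star,\qquad e:=(I-J)x,\qquad g:=JG(x).$$
Note that $e\perp g$. We use the following description of the consensus block, which is [4, (14)–(19)] together with [3, Lemma IV.2].

**Lemma 1** ([3, 4]). *There are matrices $Z,E_y,E_s$, a Schur matrix $\Lambda$, and a matrix $B_\perp$ with orthonormal columns, depending only on the graph and on $n,\rho,\alpha$, with the following property. Let $z^{\rm eq}(x):=Z\operatorname{col}(x,G(x))$ and $\chi^t:=B_\perp^\top z^t-z^{\rm eq}(x^t)$. Then*
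$$\chi^{t+1}=\Lambda\chi^t-z^{\rm eq}(x^{t+1})+z^{\rm eq}(x^t),\qquad y^t=Jx^t+E_y\chi^t,\qquad s^t=g^t+E_s\chi^t.\tag{2}$$

With $P(x):=\bigoplus_j\mathcal H_j(x_j)^{-1}\in\mathcal K$, it follows that
$$x^{t+1}=x^t+\gamma\varphi(x^t)+\gamma\big(E_y-\delta P(x^t)E_s\big)\chi^t,\qquad\varphi(x):=-e-\delta P(x)g.\tag{3}$$
We call $\dot x=\varphi(x)$ the *reduced system*. Since $\Lambda$ is Schur and $G$ is Lipschitz, there are a norm $\|\cdot\|_*$ and $\lambda\in(0,1)$ such that
$$\|\chi^{t+1}\|_*\le\lambda\|\chi^t\|_*+C\|x^{t+1}-x^t\|.\tag{4}$$

*Remark.* For GIANT-ADMM with quadratic costs of Hessians $H_j$, write $\overline H$ and $\overline{H^{-1}}$ for the means of $H_j$ and $H_j^{-1}$. In the reduced system, the mean error $\bar x$ and mean gradient $\bar g$ obey
$$\dot{\bar x}=-\delta\,\overline{H^{-1}}\,\bar g,\qquad\dot{\bar g}=\overline H\bar x-(1+\delta)\bar g.$$
The eigenvalues solve $\mu^2+(1+\delta)\mu+\delta\theta=0$, where $\theta>0$ is an eigenvalue of $\overline H\;\overline{H^{-1}}$. The remaining eigenvalues equal $-1$. Hence linearization at $x^\star$ predicts stability for every $\delta$.

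### 4.2 Reduced System

Consider the function
$$V(x):=\frac{a_1}2\|e\|^2+\frac{a_2}2\|g\|^2+a_3\Phi(x),\qquad\Phi(x):=F(x)-\langle G(x),e\rangle-F(1_N\otimes x^\star),$$
whose coefficients satisfy
$$a_1,a_2>0,\qquad a_1-a_3L>0,\qquad a_2c+a_3>0.\tag{5}$$
The coefficient $a_3$ may be negative, which is what allows us to certify large stepsizes in Theorem 1.

**Lemma 2.** *Under (5), the quantities $V(x)$, $\|e\|^2+\|g\|^2$, and $\|\tilde x\|^2$ are bounded by constant multiples of each other. Moreover, with $K:=\int_0^1\nabla^2F(x+\theta w)\,d\theta\in\mathcal K$,*
$$V(x+w)-V(x)\le\big\langle(a_1I-a_3K)e+(a_2K+a_3I)g,\ w\big\rangle+C\|w\|^2.\tag{6}$$
*All constants depend only on $c,L,a_1,a_2,a_3$.*

*Proof.* Smoothness gives
$$F(1_N\otimes x^\star)\le F(Jx)\le F(x)-\langle G(x),e\rangle+\tfrac L2\|e\|^2.$$
Strong convexity and $\tilde x-e=J\tilde x$ give $\Phi\le\langle g,\tilde x\rangle-\frac c2\|\tilde x\|^2$. Therefore
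$$-\tfrac L2\|e\|^2\le\Phi\le\tfrac1{2c}\|g\|^2,$$
and (5) makes $V$ comparable to $\|e\|^2+\|g\|^2$. The comparison with $\|\tilde x\|^2$ follows from $\|e\|\le\|\tilde x\|$, $\|g\|\le L\|\tilde x\|$, and
$$c\|J\tilde x\|\le\|JG(Jx)\|\le\|g\|+L\|e\|.$$
Finally, $G(x+w)-G(x)=Kw$. The increments of $e$, $g$, and $\Phi$ are thus $(I-J)w$, $JKw$, and $\langle g-Ke,w\rangle+O(\|w\|^2)$, which yields (6). □

By (3) and (6), the decrease of $V$ is governed by
$$\Xi(K,P):=\big\langle(a_1I-a_3K)e+(a_2K+a_3I)g,\ e+\delta Pg\big\rangle.$$

**Lemma 3.** *In each of the following cases, there are coefficients satisfying (5) and $\epsilon>0$ such that $\Xi(K,P)\ge\epsilon(\|e\|^2+\|g\|^2)$ for all orthogonal vectors $e,g$:*

*(a) $\sigma<2+2(\sqrt\delta+1/\sqrt\delta)$, $K\in\mathcal K$ is arbitrary, and $P=K^{-1}$;*

*(b) $\delta\sigma(\Delta-2)<4$, and $K,P\in\mathcal K$ are arbitrary.*

*Proof.* (a) Let $m:=\delta^{-1/2}$ and $\sigma_0:=2+2m+2/m>\sigma$. Choose
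$$a_1=m^3,\qquad a_2=1,\qquad a_3=m(m-1)/2.$$
Since $e\perp g$, for any $\mu\in\mathbb R$ we have
$$\Xi(K,K^{-1})=e^\top(a_1I-a_3K)e+\delta g^\top(I+a_3K^{-1})g+e^\top(mK^{-1}+K-\mu I)g.$$
After diagonalizing $K$, it suffices to find $\mu$ such that
$$\begin{bmatrix}a_1-a_3h&\frac12(m/h+h-\mu)\\ \frac12(m/h+h-\mu)&\delta(1+a_3/h)\end{bmatrix}\succ0\qquad\text{for all }h\in[c,L].\tag{7}$$
For $\mu=2+2m$, the determinant multiplied by $4h^2$ equals
$$-h^4+(2+4m+2/m)h^3-(5m^2+4m+5)h^2+(2m^3+2m^2+4m)h-m^2,$$
which factors as
$$(\sigma_0h-h^2-1)(h-m)^2.$$
The first factor is positive on $[c,L]$, because $h+1/h\le\sigma<\sigma_0$ there. At $h=m$, the off-diagonal entry is $-(1+m)/2<0$. So the product of the diagonal entries is positive on all of $[c,L]$. The second diagonal entry is positive at $h=1$, so both are positive throughout, and (5) holds.

Thus (7) holds except possibly at $h=m$. Now decrease $\mu$ slightly. Near $h=m$ this strictly increases the determinant, and elsewhere positivity persists by compactness. This proves (7).

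(b) Choose
$$a_3=\frac{\delta\sigma}{2+\delta\sigma},\qquad a_2=\delta a_3,\qquad a_1=1+\frac{\sigma a_3}2.$$
The hypothesis says that $\theta:=a_3\Delta/2<1$. Since $a_1-a_3L=1-\theta$, (5) holds. With $w:=e+\delta Pg$,
$$\Xi(K,P)=\big\langle e+\tfrac{\delta\sigma}2g,\ w\big\rangle+a_3\big\langle(K-\tfrac\sigma2I)(\delta g-e),\ w\big\rangle.$$
As $\|K-\frac\sigma2I\|\le\Delta/2$, the last term is at least $-\frac12\|w\|^2-\frac{\theta^2}2(\|e\|^2+\delta^2\|g\|^2)$. Furthermore,
$$\big\langle e+\tfrac{\delta\sigma}2g,\ w\big\rangle-\tfrac12\|w\|^2=\tfrac12\|e\|^2+\tfrac{\delta^2}2g^\top(\sigma P-P^2)g,$$
and $\sigma P-P^2\succeq I$. Hence $\Xi(K,P)\ge\frac12(1-\theta^2)(\|e\|^2+\delta^2\|g\|^2)$. □

### 4.3 Proof of Theorems 1(i) and 2(i)

Let $W^t:=V(x^t)+\|\chi^t\|_*^2$, and let $K^t$ be the mean of $\nabla^2F$ on the segment $[x^t,x^{t+1}]$. By (3),
$$\|x^{t+1}-x^t\|\le C\gamma(\|\tilde x^t\|+\|\chi^t\|_*).$$
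For $\gamma\le1$, (4) and (6) then give
$$
\begin{aligned}
W^{t+1}-W^t\le{}&-\gamma\,\Xi(K^t,P(x^t))-(1-\lambda^2)\|\chi^t\|_*^2\\
&+C\gamma\|\chi^t\|_*\big(\|\tilde x^t\|+\|\chi^t\|_*\big)+C\gamma^2\|\tilde x^t\|^2.
\end{aligned}
$$
Suppose that
$$\Xi(K^t,P(x^t))\ge\tfrac\epsilon2\big(\|e^t\|^2+\|g^t\|^2\big).\tag{8}$$
Then Lemma 2 and Young's inequality yield $W^{t+1}\le(1-2c_2\gamma)W^t$ for $\gamma<\bar\gamma$. Here $c_2,\bar\gamma>0$ depend only on $c,L,n,\delta,\rho,\alpha$, and the graph.

Under the hypothesis of Theorem 2(i), Lemma 3(b) gives (8) at every step of either algorithm. This proves Theorem 2(i).

For Theorem 1(i), take a compact sublevel set of $V+\|\chi\|_*^2$ that contains the initial conditions. Steps from this set have length $O(\gamma)$. By uniform continuity of $\nabla^2F$ on compact sets, $K^t-\nabla^2F(x^t)\to0$ uniformly on the sublevel set as $\gamma\to0$. Since $P(x^t)=\nabla^2F(x^t)^{-1}$, Lemma 3(a) gives (8) there for small $\gamma$. By induction the set is invariant and $W^t$ decays as claimed. □

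## 5 Counterexamples

In all constructions $x^\star=0$. For GIANT-ADMM it suffices to treat the smallest stated dimension, because adding $\frac12\|x'\|^2$ in further coordinates $x'$ does not affect the original ones.

### 5.1 Two Interpolation Tools

Define $S_\sigma(p,q):=\|p\|^2+\|q\|^2-\sigma\langle p,q\rangle$. If $0<\sigma_0<\sigma$ and $p\ne0$, then $S_{\sigma_0}(p,q)\le0$ implies $S_\sigma(p,q)<0$.

**Lemma 4.** *Let $p\neq0$. There is $K\in\mathcal K^\circ$ with $Kp=q$ if and only if $S_\sigma(p,q)<0$. If moreover $p,q\in\mathbb C^k$ and $p^*q$ is real, then $K$ can be chosen Hermitian, and in particular complex-linear.*

*Proof.* The inequality is equivalent to $\theta:=\|q-\frac\sigma2p\|/\|p\|<\Delta/2$, which is clearly necessary. Conversely, take $K=\frac\sigma2I+\theta U$, where $U$ is the identity or a Householder reflection mapping $\theta p$ to $q-\frac\sigma2p$. When $p^*q$ is real, a complex Householder reflection does this. □

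The next lemma uses the standard logarithmic cutoff.

**Lemma 5.** *Let $K\in\mathcal K^\circ$, and let $\mathcal C\subset\mathbb R^n$ be a point or a smooth embedded closed curve. Let $\psi$ be smooth near $\mathcal C$, with $\psi=0$, $\nabla\psi=0$, and $K+\nabla^2\psi\in\mathcal K^\circ$ on $\mathcal C$. Then there is a smooth $f$ with $\nabla^2f\in\mathcal K^\circ$ everywhere that equals $\frac12x^\top Kx+\psi$ near $\mathcal C$ and equals $\frac12x^\top Kx$ outside any prescribed neighborhood of $\mathcal C$. It is invariant under the orthogonal maps that preserve $K$, $\mathcal C$, and $\psi$.*

*Proof.* Let $d$ be the distance to $\mathcal C$. For small $d>0$, it is smooth, with $\|\nabla d\|=1$ and $\nabla^2d=O(1/d)$. Also $\psi=O(d^2)$ and $\nabla\psi=O(d)$.

Take a smooth $\beta_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $r>0$, put $\beta:=\beta_0(\ln d/\ln r)$. Then $\beta=1$ for $d\le r^2$ and $\beta=0$ for $d\ge r$, while
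$$d\|\nabla\beta\|+d^2\|\nabla^2\beta\|=O(1/|\ln r|).$$
Hence $f:=\frac12x^\top Kx+\beta\psi$ satisfies
$$\nabla^2f=(1-\beta)K+\beta(K+\nabla^2\psi)+O(1/|\ln r|).$$
The convex combination lies in a fixed compact subset of $\mathcal K^\circ$, so any sufficiently small $r$ works. □

### 5.2 An Attracting Cycle of the Reduced System

**Lemma 6.** *Let $\sigma>2+2(\sqrt\delta+1/\sqrt\delta)$, $N\ge2$, and $n=6$. There are smooth costs with $x^\star=0$ for which the reduced system of GIANT-ADMM has an asymptotically stable periodic orbit on which no $x_j$ vanishes.*

*Proof.* The cycle is built in $\mathbb C^2$. A third coordinate, which rotates quickly on a small circle, is then used to lock the phases of the agents.

*Step 1: data in $\mathbb C^2$.* Let $m:=\delta^{-1/2}$, $\sigma_0:=2+2m+2/m<\sigma$, and $\Pi:=\operatorname{diag}(0,1)$. Put
$$\hat\omega:=\frac{\sqrt{1+m^2}}{m^{3/2}},\qquad\hat p:=\Big(\sqrt m+i\frac{1+m}{\sqrt{1+m^2}},\ 1\Big),\qquad\hat q:=\Big(m^{3/2},\ m+i\frac{1+m}{\hat\omega}\Big).$$
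Then $\hat p^*\hat q=m^2+m$ is real.

Let $u:=(-1,\sqrt m)$ and $v:=(\sqrt m,1)$. The vectors $u,iu,v,iv$ are orthogonal in $\mathbb R^4$ and have equal length. With $b:=(1+m)\sqrt m\,\hat\omega$, define a real symmetric map by
$$\hat Hv=mv,\qquad\hat H(iu)=\tfrac{\sigma_0}2\,iu,\qquad\hat Hu=\tfrac{\sigma_0}2u-b\,iv,\qquad\hat H(iv)=\tfrac{\sigma_0}2\,iv-bu.$$
Its eigenvalues are $m$, $\sigma_0/2$, and $\sigma_0/2\pm b$. Since $b^2=\sigma_0^2/4-1$, each eigenvalue $h$ is positive and satisfies $h+1/h\le\sigma_0$. Thus $\hat H\in\mathcal K^\circ$. In this basis,
$$
\begin{aligned}
i\hat\omega\hat p&=\hat\omega\,iv-m^{-1}v+m^{-3/2}u,&(1+m)\Pi\hat p&=v+\sqrt m\,u,\\
i\hat\omega\hat q&=m\hat\omega\,iv-v-\sqrt m\,u,&(1+m)\delta(I-\Pi)\hat q&=v-m^{-1/2}u.
\end{aligned}
$$
Applying $\hat H$ to the first row and using $\sigma_0/2=(m^2+m+1)/m$, we obtain
$$\hat H(i\hat p)=i\hat q,\qquad\hat H\Pi\hat p=-i\hat\omega\hat q-\delta(I-\Pi)\hat q.\tag{9}$$
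By Lemma 4, $S_\sigma(\hat p,\hat q)=S_\sigma(i\hat p,i\hat q)<0$, and there is a Hermitian $\hat K\in\mathcal K^\circ$ with $\hat K\hat p=\hat q$.

For later use, let $\hat D:=\hat H(I-\Pi)-\delta(I-\Pi)\hat H$. Then
$$\langle iu,i\hat q\rangle=0,\qquad\langle iu,\hat D(i\hat p)\rangle=-\tfrac{\sigma_0}2\sqrt m+\delta m^{3/2}=-\sqrt m\,(1+m).\tag{10}$$
So $i\hat q$ and $\hat D(i\hat p)$ are linearly independent over $\mathbb R$.

*Step 2: the third coordinate.* Let $\varepsilon>0$ be small and let $M\ge1$ be an integer. On $\mathbb C^3$, set
$$\Pi:=\operatorname{diag}(0,1,0),\quad R:=\operatorname{diag}(1,e^{2\pi i/N},1),\quad\Omega:=\operatorname{diag}(i,i,iM),\quad K:=\hat K\oplus1.$$
The matrix $\Omega$ commutes with $K$ and $R$, and $\frac1N\sum_{k=0}^{N-1}R^k=I-\Pi$. Define
$$p:=(\hat p,\varepsilon/M),\qquad q:=Kp,\qquad\tau:=\Omega p=(i\hat p,i\varepsilon),\qquad\omega:=\frac{\hat\omega\,(m^2+m)}{m^2+m+\varepsilon^2}.$$
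We seek a symmetric $H$ such that
$$H\tau=K\tau,\qquad H\Pi p=-\omega K\tau-\delta(I-\Pi)q.\tag{11}$$
Write (11) as $HX=Y$, where $X=[\tau\ \ \Pi p]\in\mathbb R^{6\times2}$ has rank two. The matrix $X^\top Y$ is symmetric if and only if
$$\langle\Pi p,K\tau\rangle=-\omega\langle\tau,K\tau\rangle-\delta\langle\tau,(I-\Pi)q\rangle.$$
Each of these three terms has the same value as for $\varepsilon=0$, where the identity follows from (9).

We can therefore use the symmetric multi-secant update [11]. With $H_0:=\hat H\oplus I_2$, $E:=Y-H_0X$, and $X^+:=(X^\top X)^{-1}X^\top$, the matrix
$$H:=H_0+EX^++(EX^+)^\top-(X^+)^\top X^\top EX^+$$
is symmetric and solves (11). It depends continuously on $(\varepsilon,\varepsilon/M)$ and equals $H_0$ at $\varepsilon=0$. For small $\varepsilon$, it thus lies in $\mathcal K^\circ$ for all $M$ and has a limit $H^\infty\in\mathcal K^\circ$ as $M\to\infty$.

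*Step 3: the costs.* Let $\mathcal C:=\{e^{\theta\Omega}p:\theta\in\mathbb R\}$. For $x$ near $\mathcal C$, let $\theta(x)$ be the argument of its second coordinate, and put $\varpi(x):=e^{-\theta(x)\Omega}x-p$. This map is smooth, is invariant under the rotations $e^{\theta\Omega}$, and vanishes on $\mathcal C$. Its differential at $p$ is the identity modulo $\tau$.

Let $\vartheta$ be a cubic form invariant under translations along $\tau$, to be chosen in Step 4. Apply Lemma 5 to
$$\psi:=\tfrac12\langle\varpi,(H-K)\varpi\rangle+\vartheta(\varpi).$$
Since $(H-K)\tau=0$, we have $\nabla^2\psi(p)=H-K$, and by invariance the hypotheses hold on all of $\mathcal C$. We obtain a function $f$, invariant under $e^{\theta\Omega}$ and equal to $\frac12x^\top Kx$ near $0$, with $\nabla f(p)=q$ and $\nabla^2f(p)=H$.

Set $f_j(x):=f(R^{-j}x)$, so that $x^\star=0$. In the rotating coordinates $x_j=R^je^{\omega t\Omega}X_j$, with indices modulo $N$, the reduced system reads
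$$\dot X_j=-\omega\Omega X_j-X_j+\frac1N\sum_{k=0}^{N-1}R^kX_{j+k}-\delta\,\nabla^2f(X_j)^{-1}\frac1N\sum_{k=0}^{N-1}R^k\nabla f(X_{j+k}).\tag{12}$$
By (11),
$$w:=\delta H^{-1}(I-\Pi)q=-\omega\tau-\Pi p.$$
Hence $X_j\equiv p$ is an equilibrium of (12), that is, a periodic orbit of the reduced system.

*Step 4: linearization.* The linearization of (12) at this equilibrium is
$$H\dot\xi_j=B\xi_j+\sum_kD_k\xi_{j+k},\tag{13}$$
where
$$B:=-\omega H\Omega-H+\nabla^3f(p)[w],\qquad D_k:=\tfrac1N(HR^k-\delta R^kH).$$
Let $D:=\sum_kD_k$, and let $\Gamma:=\omega(H\Omega+\Omega H)=B^\top-B$, which is skew-symmetric. The points $X_j\equiv e^{\theta\Omega}p$ are all equilibria, so
$$B\tau=-D\tau,\qquad B^\top\tau=(\Gamma-D)\tau.\tag{14}$$

The form $\vartheta$ contributes $\nabla^2(\partial_w\vartheta)$ to $B$, and this can be any symmetric matrix that annihilates $\tau$. Indeed, $\tau$ and $w$ are independent, so we may take them as the first two basis vectors and integrate the desired quadratic form in the second variable.

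Let $Q$ be the orthogonal projection onto $\mathcal T:=(K\tau)^\perp=(H\tau)^\perp$. This space is a complement of $\tau$ and does not depend on $M$. Given a positive definite $\Sigma$ on $\mathcal T$, also independent of $M$, we can thus choose $\vartheta$ so that
$$QBQ=-M\Sigma-\tfrac12Q\Gamma Q\qquad\text{on }\mathcal T.$$

Write $\xi_j=\eta_j\tau+\zeta_j/M$ with $\eta_j\in\mathbb R$ and $\zeta_j\in\mathcal T$. As $M\to\infty$, the matrices $D_k$ and $D$ have limits $D_k^\infty$ and $D^\infty$, and
$$\Gamma/M\to\Gamma^\infty:=\omega(H^\infty\Omega'+\Omega'H^\infty),\qquad\Omega':=\operatorname{diag}(0,0,i).$$
Multiplying (13) by $\tau^\top$ and by $Q$, and using (14), we get
$$
\begin{aligned}
\langle\tau,K\tau\rangle\,\dot\eta_j&=\langle\Gamma^\infty\tau,\zeta_j\rangle+\sum_k\langle\tau,D_k^\infty\tau\rangle(\eta_{j+k}-\eta_j)+o(1),\\
\tfrac1M\,QH\dot\zeta_j&=-A\zeta_j+\sum_kQD_k^\infty\tau\,(\eta_{j+k}-\eta_j)+o(1),
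\end{aligned}\tag{15}
$$
where $A:=\Sigma+\frac12Q\Gamma^\infty Q$ acts on $\mathcal T$. Each $o(1)$ is linear in $\zeta$ and in the differences of the $\eta_j$, with coefficients vanishing as $M\to\infty$. We may therefore regard $\eta$ modulo $1_N$.

*Step 5: phase locking.* We have $\Gamma^\infty\tau=-\omega\varepsilon(H^\infty+I)(0,0,1)$. As $\varepsilon\to0$,
$$K\tau\to(i\hat q,0),\qquad D^\infty\tau\to(\hat D(i\hat p),0),\qquad\Gamma^\infty\tau/\varepsilon\to(0,0,-2\hat\omega).$$
These limits are independent by (10). Fix $\varepsilon$ small enough that there is a vector $\nu$ with
$$\langle\nu,K\tau\rangle=0,\qquad\langle\nu,D^\infty\tau\rangle=1,\qquad\langle\nu,\Gamma^\infty\tau\rangle=1.$$

For $\beta>0$, the vector $\nu':=Q\Gamma^\infty(\tau/\beta+\nu/2)$ satisfies $\langle\nu,\nu'\rangle=1/\beta$. Hence
$$\Sigma:=\beta\nu'\nu'^\top+I-\nu\nu^\top/\|\nu\|^2$$
is positive definite on $\mathcal T$ and maps $\nu$ to $\nu'$. This gives $A^\top(\beta\nu)=Q\Gamma^\infty\tau$.

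The limiting fast system in (15) is exponentially stable, because $A+A^\top=2\Sigma\succ0$ and $QH^\infty Q\succ0$ on $\mathcal T$. Substituting its equilibrium into the first equation gives the limiting slow system
$$\langle\tau,K\tau\rangle\,\dot\eta_j=\sum_k\langle\tau+\beta\nu,\ D_k^\infty\tau\rangle(\eta_{j+k}-\eta_j).\tag{16}$$

Let $\phi_k:=2\pi k/N$. Since $R^k=I-\Pi+e^{i\phi_k}\Pi$, there are real constants $b',b''$ with
$$N\langle\nu,D_k^\infty\tau\rangle=1+b'\cos\phi_k+b''\sin\phi_k.$$
At $k=0$ the left side is $(1-\delta)\langle\nu,K\tau\rangle=0$, so $b'=-1$.

System (16) is circulant. On the Fourier mode $l\in\{1,\dots,N-1\}$, the coefficient of $\beta$ on its right side has real part
$$-\frac1N\sum_k(1-\cos\phi_k)(1-\cos l\phi_k)<0,$$
because the sine terms cancel under $k\mapsto-k$. Fix $\beta$ so large that (16) is exponentially stable modulo $1_N$.

It remains to choose $M$. Modulo $1_N$, system (15) has the form
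$$\dot\eta=A_{11}\eta+A_{12}\zeta,\qquad\dot\zeta=M(A_{21}\eta+A_{22}\zeta).$$
All four blocks converge as $M\to\infty$, and $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ have Hurwitz limits. Put $\zeta':=\zeta+A_{22}^{-1}A_{21}\eta$, and add suitably scaled quadratic Lyapunov functions of the two limits, evaluated at $\zeta'$ and $\eta$. For large $M$, the derivative of the sum is at most
$$-\|\eta\|^2-M\|\zeta'\|^2+C\|\zeta'\|(\|\eta\|+\|\zeta'\|),$$
with $C$ independent of $M$. This is negative definite once $M$ is large enough.

For such an $M$, system (13) has a simple zero eigenvalue, and all its other eigenvalues have negative real part. The rotating coordinates are $2\pi/\omega$-periodic. So the orbit has the simple Floquet multiplier $1$, and all other multipliers lie in the open unit disk. Such an orbit is asymptotically stable [12, Ch. 12]. □

### 5.3 Proof of Theorem 1(ii)

Take the costs of Lemma 6, which do not depend on the graph or on $\rho,\alpha,\gamma$. By the converse Lyapunov theorem for asymptotically stable compact sets [15], there is a smooth $U\ge0$ near the orbit that vanishes exactly on it and satisfies $\langle\nabla U,\varphi\rangle<0$ elsewhere.

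Shrinking the domain of $U$ if necessary, choose $a,r>0$ such that $\mathcal U:=\{U\le3a\}$ is compact and $\|x_j\|\ge r$ on $\mathcal U$ for all $j$. Let $\mathcal O:=\{U<a\}$.

Let $x^0\in\mathcal O$ and $z^0\in\mathcal Z$, and suppose that $x^0,\dots,x^t\in\mathcal U$. For small $\gamma$, (3) and (4) give $\|\chi^t\|_*\le C(\lambda_1^t+\gamma)$, where $\lambda_1:=(1+\lambda)/2$. Taylor's formula then yields
$$U(x^{t+1})\le U(x^t)+\gamma\langle\nabla U(x^t),\varphi(x^t)\rangle+C\gamma^2+C\gamma\lambda_1^t.$$
If $U(x^t)\ge a$, compactness shows that the two middle terms have a nonpositive sum for small $\gamma$. If $U(x^t)<a$, then $U(x^{t+1})\le2a$ for small $\gamma$. By induction,
$$U(x^{t+1})\le2a+C\gamma\sum_{k=0}^t\lambda_1^k\le3a$$
for all $\gamma$ below a bound independent of $t$. So $x^t$ never leaves $\mathcal U$. □

### 5.4 Proof of Theorem 2(ii)

Far from $x^\star$ the steps are not short, so the Hessians at the iterates can be prescribed independently of the gradients.

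Choose $\kappa_0<\kappa$ whose associated values $\sigma_0,\Delta_0$ satisfy $\delta\sigma_0(\Delta_0-2)\ge4$. Define $\omega>0$ and $p,q,u\in\mathbb C^2$ by
$$\omega^2:=\frac{\delta(2\delta+\sigma_0)}{2+\delta\sigma_0},\qquad p:=\Big(\frac{2+i\delta\Delta_0/\omega}{\sigma_0},\ \sqrt{\frac{2\delta}{\sigma_0}}\Big),$$
$$q:=\Big(1,\ \frac{\sigma_0+i\Delta_0/\omega}2\,p_2\Big),\qquad u:=-i\omega p-(0,p_2).$$
Then $p^*q$ is real. Using $\sigma_0^2-\Delta_0^2=4$, we find
$$S_{\sigma_0}(p,q)=\frac{\Delta_0^2}{\sigma_0^2}\Big(\frac{\delta^2}{\omega^2}-1\Big)+\frac{\delta\Delta_0^2}{2\sigma_0}\Big(\frac1{\omega^2}-1\Big)=0$$
and
$$
\begin{aligned}
S_{\sigma_0}(u,(\delta,0))&=\frac{\delta^2\Delta_0^2+4\omega^2}{\sigma_0^2}+\frac{2\delta(1+\omega^2)}{\sigma_0}+\delta^2(1-\Delta_0)\\
&=\frac\delta{\sigma_0}\big(4-\delta\sigma_0(\Delta_0-2)\big)\le0.
\end{aligned}
$$
So $S_\sigma$ is negative on both pairs. Lemma 4 gives a Hermitian $K\in\mathcal K^\circ$ with $Kp=q$. Let $R:=\operatorname{diag}(1,e^{2\pi i/N})$, and start from the costs $\frac12\langle x,R^jKR^{-j}x\rangle$.

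For each large integer $T$, set
$$\gamma_T:=\frac{2\pi}{\omega T},\qquad x_j^t:=Te^{2\pi it/T}R^jp.$$
The increments of $x^t$ are bounded uniformly in $T$. Since $\Lambda$ is Schur, the recursion (2) driven by this sequence has a $T$-periodic solution $\chi^t$, also bounded uniformly in $T$. The corresponding outputs satisfy
$$s_j^t=Te^{2\pi it/T}R^j\big((1,0)+O(1/T)\big)$$
and
$$u_j^t:=y_j^t-x_j^t-\frac{x_j^{t+1}-x_j^t}{\gamma_T}=Te^{2\pi it/T}R^j\big(u+O(1/T)\big).$$
For large $T$ we therefore have $S_\sigma(u_j^t,\delta s_j^t)<0$. Lemma 4 gives $H_j^t\in\mathcal K^\circ$ with $H_j^tu_j^t=\delta s_j^t$.

For fixed $j$, the points $x_j^t$ with $0\le t<T$ and $T$ large are distinct and form a locally finite set. Apply Lemma 5 in small disjoint balls around them, away from the origin, with
$$\psi(x)=\tfrac12\big\langle x-x_j^t,\ (H_j^t-R^jKR^{-j})(x-x_j^t)\big\rangle.$$
The resulting cost $f_j$ has Hessian $H_j^t$ at each of these points, and its gradient there is unchanged.

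Choose $z^0$ with $B_\perp^\top z^0=\chi^0+z^{\rm eq}(x^0)$. By induction, (1) with $\gamma=\gamma_T$ generates exactly the periodic sequence $x^t$. □

### 5.5 Proof of Theorem 3

Let $\sigma_0:=\sqrt{8+8/\delta}<\sigma$. The two roots of $h^2-\sigma_0h+1$ lie in $(c,L)$, and $\sigma_0/4$ lies between them. Choose a diagonal $N\times N$ matrix $P$ with these roots as entries, so that the mean entry $\bar h$ tends to $\sigma_0/4$ as $N\to\infty$.

With $b_1:=1_N/\sqrt N$, write $Pb_1=\bar hb_1+\varsigma b_2$, where $b_2\perp b_1$ is a real unit vector. Then
$$\varsigma^2=\sigma_0\bar h-\bar h^2-1\to\frac{\delta+3}{2\delta}.$$
For $\mu_0\in\mathbb C$ near $i\sqrt{(1+\delta)/2}$, define $p=p_1b_1+p_2b_2$ and $q=b_1+q_2b_2$ by
$$p_1:=-\frac{\delta\bar h}{\mu_0},\qquad p_2:=-\frac{\delta\varsigma}{\mu_0+1},\qquad q_2:=\Big(\frac{\sigma_0}2+i\frac{\operatorname{Im}p_1}{|p_2|^2}\Big)p_2.$$
Then $p^*q$ is real and
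$$\mu_0p=-(I-b_1b_1^\top)p-\delta Pb_1.\tag{17}$$
As $N\to\infty$ and $\mu_0\to i\sqrt{(1+\delta)/2}$, we have $p_1\to i\sqrt\delta$ and $|p_2|^2\to\delta$. Hence
$$S_{\sigma_0}(p,q)\to2\delta+2-\delta\sigma_0^2/4=0,\qquad\langle p,q\rangle\to\delta\sigma_0/2>0.$$
For every large $N$ we can thus fix $\mu_0$ with $\operatorname{Re}\mu_0>0$ and $S_\sigma(p,q)<0$. Lemma 4 gives a Hermitian $K\in\mathcal K^\circ$ with $Kp=q$.

We now turn $P$ into a Jacobi preconditioner. View $K$, $P$, and the cyclic shift $R$ of $\mathbb C^N$ as real $2N\times2N$ matrices. For an integer $\ell\ge2$, put $J_\ell:=1_\ell1_\ell^\top/\ell$ and
$$\tilde K:=K\otimes J_\ell+\frac{\ell P^{-1}-\operatorname{diag}\{K\}}{\ell-1}\otimes(I-J_\ell).$$
Then $\operatorname{diag}\{\tilde K\}=P^{-1}\otimes I$, and $\tilde K\in\mathcal K^\circ$ for large $\ell$. Let $f_j$ be the quadratic form with Hessian $(R^j\otimes I)\tilde K(R^{-j}\otimes I)$.

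The mean of the powers of $R$ is $b_1b_1^\top$. By (17), the functions $x_j(t)=(e^{\mu_0t}R^jp)\otimes1_\ell$ therefore solve the reduced system, which is linear, say $\dot x=\Psi x$. So $\mu_0$ is an eigenvalue of $\Psi$.

For these costs, (2) and (3) read
$$x^{t+1}=x^t+\gamma(\Psi x^t+E'\chi^t),\qquad\chi^{t+1}=\Lambda\chi^t-Z'(x^{t+1}-x^t),$$
with constant matrices $E',Z'$. This map has the eigenvalue $1+\gamma\mu$, with an eigenvector whose $x$-component is nonzero, whenever
$$\det\Big(\mu I-\Psi+\gamma\mu E'\big((1+\gamma\mu)I-\Lambda\big)^{-1}Z'\Big)=0.$$
As $\gamma\to0$, the left side converges locally uniformly to $\det(\mu I-\Psi)$. By Hurwitz's theorem, for all small $\gamma$ it has a root with $\operatorname{Re}\mu>0$, so that $|1+\gamma\mu|>1$. The initial conditions with bounded $x^t$ then form a proper linear subspace. □

## 6 Conclusions

We found the worst-case stepsize thresholds for semi-global and for global convergence of GIANT-ADMM with small gain. They show that neither the stepsize restriction nor the semi-global qualifier in [4] can be dropped unconditionally. They also reveal a second range of admissible, large stepsizes, which Jacobi-ADMM does not share.

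The equality cases in Theorems 1 and 2 are not decided here. We also leave open the exact threshold of Jacobi-ADMM, the thresholds in lower dimensions, and the effect of gains that are not small.

## References

1. Bastianello, N., Carli, R.: ADMM for dynamic average consensus over imperfect networks. IFAC-PapersOnLine **55**(13), 228–233 (2022)
2. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Mathematical Programming **195**, 553–603 (2022)
3. Carnevale, G., Bastianello, N., Notarstefano, G., Carli, R.: ADMM-Tracking Gradient for distributed optimization over asynchronous and unreliable networks. arXiv:2309.14142 (2023)
4. Carnevale, G., Bastianello, N., Notarstefano, G., Carli, R.: Distributed Newton optimization with ADMM-based consensus. Springer (2025). DOI 10.1007/978-3-031-83191-1_20
5. Carnevale, G., Bastianello, N., Schenato, L., Notarstefano, G., Carli, R.: Timescale separation through the lens of operator theory. arXiv:2608.02443 (2026)
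6. Das, S., Schenato, L., Dey, S.: On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm. arXiv:2602.14830 (2026)
7. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
8. Khalil, H.K.: Nonlinear Systems, 3rd edn. Prentice Hall (2002)
9. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM Journal on Optimization **26**(1), 57–95 (2016)
10. Maritan, A., Sharma, G., Schenato, L., Dey, S.: Network-GIANT: Fully distributed Newton-type optimization via harmonic Hessian consensus. arXiv:2305.07898 (2023)
11. Schnabel, R.B.: Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, Boulder (1983)
12. Teschl, G.: Ordinary Differential Equations and Dynamical Systems. American Mathematical Society (2012)
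13. Tian, Q., Chai, L., Xu, J.: Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601 (2026)
14. Wang, S., Roosta, F., Xu, P., Mahoney, M.W.: GIANT: Globally improved approximate Newton method for distributed optimization. In: Advances in Neural Information Processing Systems, vol. 31 (2018)
15. Wilson, F.W.: Smoothing derivatives of functions and applications. Transactions of the American Mathematical Society **139**, 413–428 (1969)
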